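\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Settle}{\textup{\textsc{settle}}}
\newcommand{\Ask}{\textup{\textsc{ask}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Recovery of Log-Concave Clusters\\ with Optimally Few Same-Cluster Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $k$ clusters of $n$ points in $\R^d$ from same-cluster queries. For convex clusters of unknown shape, the known $O(\ln n)$ bounds require a margin and are exponential in $d$, as they must be in the worst case. We show that both obstacles disappear when each cluster is sampled from its own unknown log-concave distribution, with arbitrary position, scale and covariance. If the clusters have disjoint convex hulls and weights $\Omega(1/k)$, a polynomial-time algorithm makes $O(k^2d\ln n)$ queries and misclassifies only $\mathrm{poly}(k,d,\ln n)$ points. We prove that this query bound is optimal in $k$, $d$ and $n$ simultaneously. With any fixed margin $\gamma>0$, recovery is exact at an additional cost of $(kd)^{O(1/\gamma)}$ queries, and an exponent of order $1/\gamma$ is necessary. As a consequence, any $k$ log-concave classes on disjoint convex sets can be actively learned to error $\varepsilon$ in polynomial time, with a number of labels that is logarithmic in $1/\varepsilon$ and nearly linear in $d$.
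\end{abstract}

\section{Introduction}
In the active clustering model of Ashtiani et al.~\cite{AKB}, an algorithm receives $n$ points of $\R^d$ and may ask an oracle whether two of them belong to the same latent cluster. The aim is to find the latent clustering with about $\ln n$ questions. Ashtiani et al.\ achieved this for clusters that are enclosed, with a margin, by balls around their centroids. Bressan et al.~\cite{B20} allowed each cluster to be mangled by its own unknown linear map, and later allowed arbitrary convex shapes~\cite{B21,B24}. These extensions are expensive: with a small margin $\gamma$, the number of queries is $(1/\gamma)^{\Omega(d)}$ in the worst case. The first two open questions of~\cite{B20} ask whether some stronger assumption gives a polynomial dependence on $d$ without a return to spherical clusters, and whether more general shapes can be handled.

Active learning has a well-known result with the desired dependence on $d$. Under a log-concave distribution, a halfspace through the mean can be learned with about $d\ln(1/\varepsilon)$ labels~\cite{BL}. That assumption, however, makes the whole data set a single unimodal cloud. For clustered data it is more natural to assume that \emph{each cluster} is log-concave. The clusters may then be balls, needles and thin plates of unrelated sizes, and no change of coordinates makes all of them round.

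We show that this assumption suffices, even with no margin at all. For clusters of comparable weights and with disjoint convex hulls, $\Theta(k^2d\ln n)$ queries are necessary and sufficient to classify all but $\mathrm{poly}(k,d,\ln n)$ points. A margin removes the remaining errors. The cost of exact recovery, which was $(1/\gamma)^{\Omega(d)}$, becomes $d^{\Theta(1/\gamma)}$ plus $O(d\ln n)$ for fixed $k$ and fixed small $\gamma$.

Our algorithm keeps two separators for every pair of clusters, one in the coordinates of each. Every cluster thus claims a region of space. A point is queried when the claims do not assign it firmly to one cluster, and every possible answer shrinks some version space by a constant factor. The main work is to show that the points which are never queried are almost all classified correctly. For this we prove that a log-concave cluster cannot have much mass outside its claim unless it also has mass in a disputed band just inside it.

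\section{Preliminaries and definitions}
The input is a sequence $X=(x_1,\dots,x_n)$ of points of $\R^d$ with a latent clustering $\C=(C_1,\dots,C_k)$, where $k\ge2$. A \emph{same-cluster query} reveals whether two points of $X$ have the same label. The number of \emph{misclassified} points of an output clustering is minimized over the renamings of its clusters. We write $|\cdot|$ for the Euclidean norm and $\B$ for the unit ball. Running time counts operations on real numbers. Throughout, $L\ge1$ is a fixed constant, and hidden constants depend only on $L$.

\begin{definition}[Log-concave instance]
The labeled points are independent. Each has label $i$ with probability $\pi_i\ge\pi$, and is then drawn from a distribution $\mu_i$. For each $i$ there is a probability measure $\nu_i$ with a log-concave density on $\R^d$ such that $\nu_i/L\le\mu_i\le L\nu_i$. We write $\mu=\sum_i\pi_i\mu_i$.
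\end{definition}

The algorithm knows $k$ and the lower bound $\pi$, but not the $\pi_i$, $\mu_i$ or $\nu_i$. With $L=1$ the definition covers Gaussians with arbitrary nonsingular covariances, uniform distributions on convex bodies, and the cells of any convex partition of a single log-concave distribution. It is preserved when each cluster undergoes its own invertible affine map. Taking $L>1$ also allows points to be deleted with a probability of at most $1-1/L$ that depends arbitrarily on their position.

\begin{definition}[Margin]\label{def:margin}
Let $K_i=\conv(C_i)$. The clustering has margin $\gamma\ge0$ if $K_i+\gamma(K_i-K_i)$ is disjoint from $K_j$ for all $i\ne j$.
\end{definition}

Margin $0$ means only that the convex hulls are disjoint. The condition concerns the sample, so the distributions themselves may overlap. It is implied by the strong convex hull margin $\gamma$ of~\cite{B22}. If the supports of the $\mu_i$ satisfy the ellipsoidal margin condition of~\cite{B20} with parameter $\gamma_0$, it holds with $\gamma=(\sqrt{1+\gamma_0}-1)/2$.

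\section{Our contribution}
Our main result is an algorithm, \Settle, with the following guarantee.

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1]$, $\delta\in(0,1/2)$, and $M=a\,k^4d^2\ln^3(n/\delta)$, where $a$ is a large enough constant. On a log-concave instance with $n\ge M/\pi$, \Settle$(X,k,\pi,\gamma,\delta)$ runs in polynomial time and always makes
\[
O\Big(k^2d\ln\frac n\delta+\frac{kd}{\pi}\ln\frac k\delta\Big)
\]
same-cluster queries. Outside an event of probability at most $\delta$, if $\C$ has margin $\gamma$, then it returns a clustering with at most
\[
\frac M\delta\Big(\frac{M}{\pi n}\Big)^{\gamma}
\]
misclassified points.
\end{theorem}

No bound depends on the positions, scales or condition numbers of the clusters. For $\gamma>0$ the error bound eventually drops below one. This answers the first question of~\cite{B20}, and does so for convex shapes beyond ellipsoids.

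\begin{corollary}[Exact recovery]\label{cor:exact}
Let $\gamma\in(0,1]$. For log-concave instances of any size, there is a polynomial-time algorithm that makes $O(k^2d\ln n)+\big(\frac{d}{\gamma\pi\delta}\big)^{O(1/\gamma)}$ queries and, outside an event of probability at most $\delta$, returns $\C$ whenever $\C$ has margin $\gamma$.
\end{corollary}

\Settle\ also produces a classifier for new points.

\begin{corollary}[Active learning without margin]\label{cor:pac}
Suppose that the $\mu_i$ are concentrated on pairwise disjoint convex sets. From a pool of $\widetilde O(k^4d^2/\min\{\varepsilon,\pi\})$ unlabeled points, one can learn in polynomial time, with probability at least $1-\delta$, a classifier of error at most $\varepsilon$, using
$O\big(k^2d\ln\frac{d}{\varepsilon\pi\delta}+\frac{kd}\pi\ln\frac k\delta\big)$ label queries or same-cluster queries.
\end{corollary}

In particular, taking $\varepsilon=\delta/n'$ recovers a separate sample of $n'$ points exactly with probability at least $1-2\delta$, with no margin.

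The algorithm has three ingredients, developed in Sections~\ref{sec:single} and~\ref{sec:all}.
\begin{enumerate}[itemsep=1pt]
\item \textbf{Normalizing.} A small labeled sample gives each cluster its own origin and coordinates.
\item \textbf{Maintaining separators.} For each ordered pair $(i,j)$ we keep the polytope of consistent separators, in the coordinates of cluster $i$, and a large ellipsoid inside it.
\item \textbf{Settling disputes.} At each point the separators define a tournament among the clusters. We query the points where it has no winner. A point that costs many queries also shrinks many ellipsoids, which avoids the usual factor $k$ between label queries and same-cluster queries.
\end{enumerate}

Our second contribution is a pair of lower bounds, given in Section~\ref{sec:lb}. For $d\ge2k$ and $n$ at least a fixed power of $d$, any algorithm that misclassifies at most $n^{1/4}$ points needs $\Omega(k^2d\ln n)$ queries. This matches Theorem~\ref{thm:main} for $\pi=1/(2k)$ and constant $\delta$. Moreover, for small $\gamma$, about $d\,n^{-4\gamma}/\ln n$ errors are unavoidable even with $n/10$ queries. So some errors must be allowed when $\gamma=0$, and the exponent in Corollary~\ref{cor:exact} has the right order.

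\section{Related work}
For worst-case inputs with convex hull margin $\gamma$, Bressan et al.~\cite{B21,B24} use $\mathrm{poly}(k,d)(1+1/\gamma)^d\ln n$ queries, up to a logarithmic factor in $1/\gamma$. They also characterize the concept classes whose clusterings can be recovered with $O(\ln n)$ queries, in terms of a relative of the star number~\cite{HY}. A polynomial dependence on $d$ is known with stronger oracles: seed queries~\cite{B22}, comparisons~\cite{KLMZ}, and queries on synthesized points~\cite{HKLM}. We keep the original oracle and make a distributional assumption.

The closest distributional result is that of Balcan and Long~\cite{BL}, extended to $s$-concave distributions in~\cite{BZ}. It learns a homogeneous halfspace under one centered, nearly log-concave distribution. In the log-concave case it uses $O((d+\ln\frac1\delta+\ln\ln\frac1\varepsilon)\ln\frac1\varepsilon)$ labels. Both sides of the halfspace are then log-concave and have constant weight, so this setting is a special case of Corollary~\ref{cor:pac}. For constant $\delta$ and $\varepsilon\le1/d$ our label bound is no larger, although we use more unlabeled data. The corollary also covers two unrelated log-concave classes, and multiclass linear classifiers under any log-concave distribution.

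For a halfspace whose smaller side has Gaussian measure $\pi$, Diakonikolas et al.~\cite{DKM} prove that error $\pi/2$ requires $\widetilde\Omega(d/(\pi\ln n))$ labels from a pool of size $n$. For $k=2$, the second term of our query bound is therefore needed up to logarithmic factors. Sharma~\cite{Sh} obtains $\widetilde O(d\ln\frac1\varepsilon)$ labels for halfspaces under general marginals of full support. That result is information-theoretic, and the pool it uses is exponential in $d$.

Several of our tools are known. We use the method of inscribed ellipsoids~\cite{TKE,KT}. Cutting planes and sample compression were combined for active learning in~\cite{LR}. Comparing a margin with a data-dependent norm is standard in selective sampling~\cite{DGS}, and charging wrong guesses to per-class learners appears in bandit classification~\cite{Bey}. The first step in the proof of Lemma~\ref{lem:boundary} follows an argument of Borell~\cite{Bor}. To our knowledge, the use of two separately normalized version spaces per pair and the boundary inequality that controls their errors are new.

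\section{Separating a single cluster from the others}\label{sec:single}
This section contains the geometric core of the analysis. The standard facts (F1)--(F5) are listed in Appendix~\ref{app:anc}. Place the origin well inside a cluster. A halfspace containing the cluster then has the form $\{y:\ip{w,y}\le1\}$, and labeled points confine $w$ to a polytope $V$.

\paragraph{Inscribed ellipsoids.}
Let $J(V)$ be the largest volume of an ellipsoid contained in $V$, and let $\theta=1/400$. An ellipsoid $w+A\B\subseteq V$, with $A$ symmetric positive definite, is \emph{good} if its volume is at least $e^{-\theta}J(V)$. We need the following shallow-cut version of the volume reduction in~\cite{TKE}. A proof is in Appendix~\ref{app:cut}.

\begin{lemma}\label{lem:cut}
Let $w+A\B$ be good for a convex body $V\subset\R^d$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $V\subseteq w+2dA\B$;
\item if $V'\subseteq V$ is a convex body whose interior misses a point of $w+\frac12A\B$, then $J(V')<e^{-\theta}J(V)$.
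\end{enumerate}
\end{lemma}

By (b), a point $y$ of the cluster gives a useful constraint as soon as $\ip{w,y}+\frac12|Ay|\ge1$. By (a), the width $\frac12|Ay|$ of this band is at least $\frac1{4d}|\ip{w-w^*,y}|$ for every $w^*\in V$, including a true separator.

\paragraph{Deep origins.}
The origin is \emph{$\tau$-deep} for $\nu$ if every closed halfspace containing it has measure at least $\tau$. For the rest of this section, $\nu$ has a log-concave density and the origin is $\tau$-deep, with $0<\tau\le1/2$. Both properties pass to marginals. We first note that
\begin{equation}\label{eq:sd}
\nu(\ip{v,y}>1)\le\tau/2\quad\Longrightarrow\quad\ip{v,y}\text{ has standard deviation at most }2/\tau.
\end{equation}
Indeed, the event $0\le\ip{v,y}\le1$ has measure at least $\tau/2$, and the density bound in (F2) applies.

\begin{lemma}\label{lem:dens}
Let $p$ be the log-concave density of $\nu$ on $\R^s$. Then $p(ty)\ge(\tau^24^{-s})^{1-t}p(y)$ for all $y\in\R^s$ and $t\in[0,1]$.
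\end{lemma}
\begin{proof}
The convex set $\{p>p(0)\}$ misses the origin, so $p\le p(0)$ on some open halfspace whose boundary contains the origin. Hence $\tau\le\sqrt{p(0)}\int\sqrt p$. By log-concavity, $\sqrt{p(y)}\int\sqrt p\le\int p(\frac{y+z}2)\,dz=2^s$. These two bounds give $p(0)\ge\tau^24^{-s}p(y)$. Now use $p(ty)\ge p(y)^tp(0)^{1-t}$.
\end{proof}

\paragraph{The boundary inequality.}
In the next lemma the $v_j$ are the current separators of a cluster, the $v_j^*$ are true separators, and $B$ is the band. The band has no minimum width, since it closes up where $v_j$ and $v_j^*$ agree. It lies inside \emph{all} the current halfspaces, which will ensure that no other cluster can take its points.

\begin{lemma}\label{lem:boundary}
Let $v_j,v_j^*\in\R^d$, where $j$ ranges over a nonempty set of at most $k$ indices, and let $\beta\in(0,1]$. Define $u(y)=\max_j\ip{v_j,y}$ and
\[
P=\{y:\max_j\ip{v_j^*,y}\le1\},\qquad
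B=\Big\{y:u(y)<1\le\max_j\big(\ip{v_j,y}+\beta|\ip{v_j-v_j^*,y}|\big)\Big\}.
\]
If $\nu(u>1)\le\tau/2$, then for a constant $c_\tau$ depending only on $\tau$,
\[
\nu(u>1)\le c_\tau\,k\ln k\,\big(\nu(B)/\beta+\nu(\R^d\setminus P)\big).
\]
\end{lemma}
\begin{proof}
Let $\eta=\nu(u>1)\le1/4$ and $h=1/k$. We may assume $\eta>0$.

\emph{Step 1: part of the mass outside the halfspaces is close to them.}
By \eqref{eq:sd}, each $\ip{v_j,y}$ has standard deviation $\sigma_j\le2/\tau$. It is nonnegative with probability at least $\tau$, so by Chebyshev's inequality its mean is at least $-\sigma_j/\sqrt\tau$. Put $H=\frac2\tau(\tau^{-1/2}+1+\ln 2k)$. By (F2) and a union bound, the set $Z=\{z:\min_j\ip{v_j,z}\ge-H\}$ has measure at least $1/2$.

Let $U=\{u>1+h\}$ and $t=h/(H+2)$. For $y\in U$ and $z\in Z$,
\[
u((1-t)y+tz)>(1-t)(1+h)-tH\ge1.
\]
So (F1) gives $\nu(U)^{1-t}\le2^t\eta$. Also $\nu(U)^t\le\eta^t\le4^{-t}$. Multiplying, $\nu(U)\le2^{-t}\eta\le(1-t/2)\eta$. Therefore
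\begin{equation}\label{eq:shell}
\eta\le2k(H+2)\,\nu(1<u\le1+h).
\end{equation}

\emph{Step 2: the close mass can be pulled into the band.}
Let $F=\{y\in P:1<u(y)\le1+h\}$. By \eqref{eq:shell}, it suffices to show that $\nu(F)\le c\,\nu(B)/\beta$ with $c$ depending only on $\tau$. Membership in $F$ and $B$ depends only on the projection onto the span of all $v_j$ and $v_j^*$. We pass to this marginal, which has dimension $s\le2k$ and density $p$.

Consider a ray from the origin that meets $F$, and write it as $\{\rho z:\rho>0\}$ with $u(z)=1$. Since $P$ is closed, convex and contains the origin, the ray meets $F$ exactly for $\rho\in I'=(1,1+\ell]$, for some $\ell\in(0,h]$. Choose $j$ with $\ip{v_j,z}=1$. From $(1+\ell)z\in P$ we get
\[
\ip{v_j-v_j^*,z}\ge1-\frac1{1+\ell}\ge\frac\ell2.
\]
Hence $\rho z\in B$ for all $\rho\in I=[\frac1{1+\beta\ell/2},1)$. This interval has length at least $\beta\ell/3$.

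In polar coordinates, the mass on the ray has density proportional to $g(\rho)=\rho^{s-1}p(\rho z)$. For $\rho\in I$ and $\rho'\in I'$ we have $1\ge\rho/\rho'\ge\frac1{(1+h)(1+h/2)}\ge\frac1{1+2h}$. As $sh\le2$, Lemma~\ref{lem:dens} yields
\[
g(\rho)\ge(1+2h)^{-s}\,\tau^24^{-2hs}\,g(\rho')\ge(4e)^{-4}\tau^2g(\rho').
\]
Thus $\int_{I'}g\le3(4e)^4\tau^{-2}\beta^{-1}\int_Ig$. Integrating over the rays completes the proof.
\end{proof}

\section{Recovery of all clusters}\label{sec:all}
Set
\[
R=n/\delta,\qquad\tau=1/(4L),\qquad m=\lceil a_0\,d\ln(k/\delta)/\pi\rceil,\qquad m'=(k+1)m,\qquad Q=\lceil1600\,k^2d\ln R\rceil.
\]
Here $a_0$ is a large constant, and the constant $a$ of Theorem~\ref{thm:main} is large compared with $a_0$. In particular $m'+Q\le n/2$.

From the first $m$ points, \Settle\ computes the empirical mean $c_i$ and covariance $\Sigma_i$ of each cluster. It then fixes the coordinates $T_ix=\Sigma_i^{-1/2}(x-c_i)$. Its \emph{state} consists of these maps and, for each ordered pair $i\ne j$, a polytope $V_{ij}$ with a good ellipsoid $w_{ij}+A_{ij}\B$. The ellipsoids are computed deterministically.

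\begin{definition}
Let $x\in\R^d$ and $y=T_ix$.
\begin{itemize}[nosep]
\item Cluster $i$ \emph{accepts} $x$ against $j$ if $|y|\le R$ and $(1+\gamma)\big(\ip{w_{ij},y}+\frac12|A_{ij}y|\big)<1$.
\item Cluster $i$ \emph{rejects} $x$ against $j$ if $|y|>R$ or $\ip{w_{ij},y}\ge1$.
\item Cluster $i$ \emph{beats} $j$ at $x$ if $i$ accepts $x$ against $j$, and $j$ rejects $x$ against $i$.
\end{itemize}
A cluster that beats all others is the \emph{winner} at $x$. A point with no winner is \emph{disputed}.
\end{definition}

Accepting and rejecting against the same cluster are incompatible. So two clusters cannot beat each other, and the winner is unique if it exists.

\begin{algorithm}[h]
\caption{\Ask$(x)$}
\begin{algorithmic}[1]
\State sort the clusters by decreasing number of clusters they beat at $x$
\State in this order, query $x$ against a known point of each cluster until its label $i$ is found
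\State \textbf{if} $|T_ix|>R$ \textbf{then} abort
\For{every $j\ne i$}
\State $V_{ij}\gets V_{ij}\cap\{w:(1+\gamma)\ip{w,T_ix}\le1\}$
\State \textbf{if} $|T_jx|\le R$ \textbf{then} $V_{ji}\gets V_{ji}\cap\{w:\ip{w,T_jx}\ge1\}$
\EndFor
\State \textbf{if} some polytope contains no ball of radius $R^{-3}$ \textbf{then} abort
\State recompute the good ellipsoids
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\Settle$(X,k,\pi,\gamma,\delta)$}
\begin{algorithmic}[1]
\State label $x_1,\dots,x_m$ with at most $k$ queries each
\State compute all $T_i$; abort if a cluster is missing or some $\Sigma_i$ is singular
\State set $V_{ij}\gets[-R,R]^d$, $w_{ij}\gets0$, $A_{ij}\gets RI$ for all $i\ne j$
\For{$t=m+1,\dots,m'$} \Ask$(x_t)$ \Comment{warm-up points}
\EndFor
\While{some $x_t$ with $t>m'$ is disputed} \Ask$(x_t)$ for the smallest such $t$
\EndWhile
\State \Return the labels found by queries, and the winner at every other point
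\end{algorithmic}
\end{algorithm}

\paragraph{Query cost and running time.}
The cost bound uses no assumption on the input.

\begin{lemma}\label{lem:cost}
\Settle\ runs in polynomial time and makes at most $2km+3Q+k$ queries. If it does not abort, its while loop has at most $Q$ iterations.
\end{lemma}
\begin{proof}
Consider a call \Ask$(x)$ that does not abort. Let $i$ be the label of $x$, and let $\ell$ be the number of other clusters that $i$ fails to beat. For each such cluster $j$, at least one of two cases occurs.
\begin{itemize}[nosep]
\item Cluster $i$ does not accept $x$ against $j$. Then some $w\in w_{ij}+\frac12A_{ij}\B$ has $(1+\gamma)\ip{w,T_ix}\ge1$, and so is not interior to the new $V_{ij}$.
\item Cluster $j$ does not reject $x$ against $i$. Then $w_{ji}$ is removed from $V_{ji}$.
\end{itemize}
By Lemma~\ref{lem:cut}(b), the call decreases $\sum_{i\ne j}\ln J(V_{ij})$ by at least $\ell\theta$. Each ratio $J(V_{ij})/\vol(\B)$ starts at $R^d$ and stays at least $R^{-3d}$. Hence the values of $\ell$ sum to at most $Q$. In the while loop $\ell\ge1$, which bounds the number of iterations.

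Suppose $i$ is in position $r$ of the order, so the call makes $r$ queries. Each of the first $r$ clusters fails to beat at most $\ell$ others. In every pair of them, at least one fails to beat the other. Thus $\binom r2\le r\ell$, that is, $r\le2\ell+1$. The calls that do not abort therefore cost at most $km+3Q$ queries. The first $m$ points cost at most $km$, and an aborted call costs at most $k$. The running time follows from (F5).
\end{proof}

\paragraph{Correctness.}
Let $C_i'$ be the set of points $x_t\in C_i$ with $t>m$, and let $\zeta=8/R^2$. Whenever we discuss $\mu_i$ or $\nu_i$, we write $y=T_ix$. The next lemma, proved in Appendix~\ref{app:good}, collects the properties of the sample that we need.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta/2$, the following hold for all $i\ne j$.
\begin{enumerate}[label=(G\arabic*),nosep]
\item $T_i$ is defined. In the coordinates $y$, the origin is $\tau$-deep for $\nu_i$, and the covariance of $\nu_i$ is at least $I/R$.
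\item $\mu_i(|y|>R)\le1/n$, and $|T_ix|\le R$ for all $x\in C_i'$.
\item Every halfspace containing no warm-up point of $C_i$ has $\nu_i$-measure at most $\tau/(2k)$.
\item Every halfspace $H$ disjoint from $C_i'$ has $\pi_i\mu_i(H)=O(d\ln R/n)$.
\item If $\C$ has margin $\gamma$, there is a vector $w_{ij}^*$ such that $(1+\gamma)(1+\zeta)\ip{w_{ij}^*,T_ix}\le1$ for all $x\in C_i'$, and $\ip{w_{ij}^*,T_ix}\ge1$ for all $x\in C_j'$.
\item If \Settle\ does not abort, the set $D\subseteq\R^d$ of points disputed in its final state has $\mu(D)=O(Q\ln R/n)$.
\end{enumerate}
\end{lemma}

For a state $S$, let $e(S)=\sum_i\pi_i\,\mu_i\big(\max_{j\ne i}\ip{w_{ij},y}\ge1\big)$. This is the probability that a new point falls outside a halfspace of its own cluster. Put
\[
\bar e=\frac M{4n}\Big(\frac M{\pi n}\Big)^\gamma.
\]

\begin{lemma}\label{lem:state}
If (G1)--(G6) hold and $\C$ has margin $\gamma$, then \Settle\ does not abort, and its final state $S$ satisfies $e(S)\le\bar e$.
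\end{lemma}
\begin{proof}
\emph{No abort.} By (G1) and (G2), only the test for a ball can fail. Fix $i\ne j$ and write $w^*=w_{ij}^*$. The halfspace $\{\ip{w^*,y}>1\}$ contains no warm-up point of $C_i$. So (G3), \eqref{eq:sd} and (G1) give $|w^*|\le2\sqrt R/\tau\le R/4$.

Let $w$ be within distance $R^{-3}$ of $(1+\zeta/2)w^*$. Then $w\in[-R,R]^d$. Every constraint added to $V_{ij}$ comes from a vector $y=T_ix$ with $|y|\le R$, for which $\ip{w,y}$ is within $R^{-2}=\zeta/8$ of $(1+\zeta/2)\ip{w^*,y}$. If $x\in C_j'$, this gives $\ip{w,y}\ge1$. If $x\in C_i'$, it gives
\[
(1+\gamma)\ip{w,y}\le\frac{1+\zeta/2}{1+\zeta}+\frac\zeta4\le1.
\]
Thus $V_{ij}$ always contains this ball. It also always contains $w^*$.

\emph{The band is disputed.} Fix $i$ and consider the final state. We apply Lemma~\ref{lem:boundary} to $\nu_i$ with
\[
v_j=(1+\gamma)w_{ij},\qquad v_j^*=(1+\gamma)w_{ij}^*\qquad(j\ne i),\qquad\beta=1/(4d).
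\]
Since $w_{ij}\in V_{ij}$, the halfspace $\{\ip{v_j,y}>1\}$ contains no warm-up point of $C_i$. By (G3), $\eta_i=\nu_i(u>1)\le\tau/2$, as the lemma requires.

Let $y=T_ix$ lie in $B$ and satisfy $|y|\le R$. As $u(y)<1$, cluster $i$ does not reject $x$ against any cluster, so no cluster beats $i$. By Lemma~\ref{lem:cut}(a), $\beta|\ip{v_j-v_j^*,y}|\le\frac{1+\gamma}2|A_{ij}y|$ for every $j$. So $y\in B$ also implies that $i$ fails to accept $x$ against some $j$. Hence $x$ is disputed, and (G2) gives $\nu_i(B)\le L(\mu_i(D)+1/n)$.

The complement of $P$ is a union of $k-1$ halfspaces that miss $C_i'$. By (G4), $\pi_i\nu_i(\R^d\setminus P)=O(kd\ln R/n)$. We multiply the conclusion of Lemma~\ref{lem:boundary} by $\pi_i$, sum over $i$, and use (G6):
\[
\sum_i\pi_i\eta_i=O(k\ln k)\cdot\frac{dQ\ln R+k^2d\ln R}n\le\frac{M_0}n,\qquad\text{where }M_0=O(k^3d^2\ln^3R).
\]
In particular $\eta_i\le M_0/(\pi n)$ for every $i$.

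\emph{Using the margin.} The function $G(s)=\nu_i(\ip{v_j,y}\ge s)$ is log-concave by (F1), with $G(0)\ge\tau$ and $G(1)\le\eta_i$. Therefore
\[
\nu_i(\ip{w_{ij},y}\ge1)=G(1+\gamma)\le\frac{G(1)^{1+\gamma}}{G(0)^\gamma}\le\frac{\eta_i^{1+\gamma}}\tau.
\]
Summing over $i$ and $j$ gives $e(S)\le\frac{kL}\tau\frac{M_0}n\big(\frac{M_0}{\pi n}\big)^\gamma$. The constant in $M_0$ does not depend on $a$, so this is at most $\bar e$ when $a$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost is bounded by Lemma~\ref{lem:cost}. To bound the errors we use a leave-one-out argument, because the final state depends on the points it classifies.

For $t>m'$, let $S^t$ be the final state of the run in which $x_t$ is deleted and all parameters are unchanged. It is undefined if that run aborts. Let $Z_t$ indicate the following event: $S^t$ is defined, $e(S^t)\le\bar e$, and $\max_j\ip{w_{ij},T_ix_t}\ge1$ in $S^t$, where $i$ is the label of $x_t$. Since $S^t$ is independent of the labeled point $x_t$, we have $\E Z_t\le\bar e$. By Markov's inequality, $\sum_tZ_t\le2n\bar e/\delta$ with probability at least $1-\delta/2$.

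Assume this bound, (G1)--(G6), and margin $\gamma$. If $x_t$ receives a wrong label, then $t>m'$ and $x_t$ was never selected by the while loop. Deleting it therefore changes no step of the run. So $S^t=S$, and $e(S^t)\le\bar e$ by Lemma~\ref{lem:state}. The winner $j$ at $x_t$ beats the true cluster $i$, so $i$ rejects $x_t$ against $j$. By (G2), this means $\ip{w_{ij},T_ix_t}\ge1$. Thus $Z_t=1$, and there are at most $2n\bar e/\delta\le\frac M\delta(\frac M{\pi n})^\gamma$ errors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $\pi n>M(M/\delta)^{1/\gamma}$, run \Settle, whose error bound is then less than one. Otherwise $n\le(M/(\pi\delta))^{2/\gamma}$. Using $\ln R\le\frac{12}\gamma R^{\gamma/12}$ and $k\le1/\pi$, we get $n\le(d/(\gamma\pi\delta))^{O(1/\gamma)}$. In this case we label every point, using at most $kn$ queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
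The pool has margin $0$ almost surely. Choose $n$ so that $M/n\le\min\{\varepsilon,\pi\}$ and run \Settle\ with $\gamma=0$. Predict the winner where there is one, and arbitrarily elsewhere. By Lemmas~\ref{lem:good} and~\ref{lem:state}, with probability at least $1-\delta$ the error is at most $\mu(D)+e(S)+1/n\le M/n$. With a label oracle, each label is found with a single query, so the same query bound holds.
\end{proof}

\section{Lower bounds}\label{sec:lb}
Both bounds hold with $L=1$, for randomized algorithms with unlimited running time. The proofs are in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lbq}
There is a constant $b$ such that the following holds for $k\ge2$, $d\ge2k$ and $n\ge d^{\,b}$. Consider the instances in which the $\mu_i$ are uniform on disjoint convex polytopes and $\pi_i\ge1/(2k)$. If an algorithm makes at most $q$ queries, and on each such instance misclassifies at most $n^{1/4}$ points with probability at least $2/3$, then $q=\Omega(k^2d\ln n)$.
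\end{theorem}

We split a box into $k$ cells and tilt the $\binom k2$ interfaces independently. The tilts open gaps where three cells meet. The volume of these gaps is quadratic in the size of the tilts, so the unlabeled sample does not reveal them. The volume that changes label is linear in the tilts, so each tilt has to be learned.

\begin{theorem}\label{thm:lbe}
There are constants $c,s_0>0$ such that the following holds. Let $\gamma\in[0,1/20]$ and $n\ge d\ge2$, and suppose $s=c\,d\,n^{-4\gamma}/\ln n\ge s_0$. There is a log-concave instance with $k=2$ and $\pi=1/2$ such that $\C$ has margin $\gamma$ with probability at least $0.9$, and every algorithm making at most $n/10$ queries misclassifies at least $s/40$ points with probability at least $0.9$.
\end{theorem}

Here one cluster is placed in the tail of the other, and high dimension keeps the two samples separable. For fixed $\gamma>0$ and large $d$, we may take $n=\lfloor d^{1/(5\gamma)}\rfloor$. It follows that exact recovery needs $\Omega(d^{1/(5\gamma)})$ queries.

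\section{Conclusions}
When each cluster is log-concave, same-cluster queries recover convex clusters of arbitrary shape at a cost linear in the dimension, and a margin is needed only to remove the last few errors. We leave three questions open.

\smallskip\noindent\textbf{Q1:} What is the right number of errors? Theorems~\ref{thm:main} and~\ref{thm:lbe} differ by polynomial factors in $k$, $d$ and $\ln n$, and by a constant factor in the exponent of $n^{-\gamma}$.

\noindent\textbf{Q2:} The distributions in Theorem~\ref{thm:lbe} overlap. If the supports are disjoint, can the whole pool be recovered exactly with $\mathrm{poly}(k,d,1/\pi,\ln n)$ queries, with no margin and no additional data?

\noindent\textbf{Q3:} Do the bounds extend to an oracle with persistent noise, or to clusters with heavy tails?

\appendix
\section{Ancillary results}\label{app:anc}
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
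\item Marginals of a log-concave density are log-concave. If $\nu$ has a log-concave density, $t\in(0,1)$, and the measurable sets $U,Z,W$ satisfy $W\supseteq(1-t)U+tZ$, then $\nu(W)\ge\nu(U)^{1-t}\nu(Z)^t$~\cite{Pre}.
\item A real log-concave variable $Y$ with standard deviation $\sigma>0$ has density at most $1/\sigma$. It satisfies $\Pr(Y\ge\E Y)\ge1/e$ and $\Pr(|Y-\E Y|\ge t\sigma)\le e^{1-t}$~\cite[Section 5]{LV}.
\item Consider a family of sets of VC-dimension $O(d)$, such as halfspaces or slabs. With probability $1-\delta$, a sample of size $O((d\ln\frac1\varepsilon+\ln\frac1\delta)/\varepsilon)$ meets every set of measure at least $\varepsilon$, for $\varepsilon\le1/2$. With probability $1-\delta$, a sample of size $O(d+\ln\frac1\delta)$ estimates the measures of all sets within $1/4$~\cite{SSBD}.
\item (John's theorem, see~\cite{Ball}.) Suppose $\B$ is the largest ellipsoid in a convex body $V\subset\R^d$. Then $V\subseteq d\B$. Moreover, there are unit vectors $u_l$ and weights $\alpha_l>0$ such that $\ip{u_l,\cdot}\le1$ on $V$, $\sum_l\alpha_lu_l=0$, and $\sum_l\alpha_lu_lu_l^\top=I$.
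\item Consider a polytope in $[-R,R]^d$ given by $N$ inequalities. Linear programming finds a ball of radius $R^{-3}$ in it, if there is one. In that case a good ellipsoid can be computed deterministically in time $\mathrm{poly}(N,d,\ln R)$~\cite{KT}.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
The claims are affinely invariant, so assume that $\B$ is the largest ellipsoid in $V$. Take $u_l,\alpha_l$ from (F4), and note that $\sum_l\alpha_l=d$. Let $w+A\B$ be any good ellipsoid. The slacks $s_l=1-|Au_l|-\ip{w,u_l}$ are nonnegative, so
\[
0\le\sum_l\alpha_ls_l=d-\sum_l\alpha_l|Au_l|\le d-\tr A.
\]
If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$, then
\[
\theta\ge-\ln\det A=(d-\tr A)+\sum_r(\lambda_r-1-\ln\lambda_r).
\]
All terms on the right are nonnegative, and $\lambda-1-\ln\lambda\ge\frac14\min\{(\lambda-1)^2,1\}$. Hence $\sum_l\alpha_ls_l\le\theta$, and the Frobenius norm satisfies $\|A-I\|_F\le2\sqrt\theta=0.1$. Next,
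\[
w=\sum_l\alpha_l\ip{w,u_l}u_l=\sum_l\alpha_l(1-|Au_l|)u_l-\sum_l\alpha_ls_lu_l.
\]
By Cauchy--Schwarz, the first sum on the right has squared norm at most
\[
\sum_l\alpha_l(1-|Au_l|)^2\le\sum_l\alpha_l|(A-I)u_l|^2=\|A-I\|_F^2.
\]
Thus $|w|\le0.1+\theta\le0.11$. So every good ellipsoid satisfies $w+A\B\supseteq0.79\,\B$ and $w+\frac12A\B\subseteq0.66\,\B$.

For (a), every $v\in V$ has $|A^{-1}(v-w)|\le(d+0.11)/0.9\le2d$. For (b), suppose $J(V')\ge e^{-\theta}J(V)$. Then the largest ellipsoid in $V'$ is good for $V$, so $V'\supseteq0.79\,\B$. The interior of $V'$ then contains $w+\frac12A\B$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}
We bound the contribution of each property to the failure probability by $\delta/12$. We use repeatedly that $n/(kd)$ exceeds any required constant. By Chernoff bounds, except with probability $2ke^{-\pi m/8}\le\delta/100$, each cluster has at least $\pi m/2$ of the first $m$ points and at least $k\pi m/2$ warm-up points. For (G1) and (G3) we condition on labels with this property.

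\paragraph{(G1).}
Fix $i$ and use coordinates in which $\nu_i$ has mean zero and identity covariance. This changes $T_ix$ only by an orthogonal map. Let $z$ be the mean of $\mu_i$.

For a unit vector $v$, choose $H=\{\ip{v,\cdot}\ge q\}$ with $\nu_i(H)=1/L$, taking $H=\R^d$ if $L=1$. Since $\mu_i\le L\nu_i$, the number $\ip{v,z}$ is at most the mean of $\ip{v,\cdot}$ under $\nu_i$ conditioned on $H$. This conditional law is log-concave, so (F2) gives $\nu_i(\ip{v,\cdot}\ge\ip{v,z})\ge1/(eL)$.

By (F2), unit linear functionals have subexponential norm $O(1)$ under $\mu_i$. Apply Bernstein's inequality on a $\frac12$-net of the sphere. It gives $|c_i-z|\le1/(10L)$, except with probability $2\cdot5^de^{-\Omega(\pi m)}$. One-dimensional marginals of $\nu_i$ have density at most $1$, so every closed halfspace containing $c_i$ has measure at least $\frac1{eL}-\frac1{10L}\ge\tau$.

A slab of width $1/(4L)$ has $\mu_i$-measure at most $1/4$. By (F3), except with probability $\delta/(100k)$, every such slab contains at most half of the sample defining $\Sigma_i$. Then $\Sigma_i\succeq I/(128L^2)$, so $T_i$ is defined. Also $\E\tr\Sigma_i\le Ld$, so $\Sigma_i\preceq RI$ except with probability $Ld/R$. In the coordinates $y$, the covariance of $\nu_i$ is $\Sigma_i^{-1}\succeq I/R$. For $a_0$ and $a$ large enough, these failure probabilities sum over $i$ to at most $\delta/12$.

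\paragraph{(G2).}
Condition on first $m$ points that satisfy the bounds just proved. Then $\E_{\mu_i}|y|^2\le128L^3(d+1)$, so $\mu_i(|y|>R)=O(d/R^2)\le\delta/(12n)$. A union bound over the remaining points gives (G2).

\paragraph{(G3) and (G4).}
For (G3), apply (F3) to $\mu_i$ with $\varepsilon=\tau/(2Lk)$. This requires $O(kd\ln(k/\delta))$ warm-up points in each cluster, which are available. For (G4), apply (F3) to the $n-m\ge n/2$ later labeled points and the sets $H\times\{i\}$. In both cases we take a union bound over $i$.

\paragraph{(G5).}
Condition on first $m$ points that satisfy (G1), and on all labels. Fix $i\ne j$ and consider the following system in the unknown $w$:
\[
(1+\gamma)\ip{w,y}\le1\quad(y\in T_iC_i'),\qquad\ip{w,y}\ge1\quad(y\in T_iC_j').
\]
Since $c_i\in K_i$, the set $c_i+(1+\gamma)(K_i-c_i)$ is contained in $K_i+\gamma(K_i-K_i)$. If $\C$ has margin $\gamma$, a hyperplane strictly separates this set from $K_j$, and so the system is feasible.

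Multiply the points of $T_iC_i'$ by $1+\zeta$, one at a time in the order of their indices. If (G5) fails for $(i,j)$, feasibility is lost at some step. We bound the probability of this for a given step, without conditioning on the margin.

Fix all points except the point $y$ that is multiplied in this step. Let $G$ be the set of positions of $y$ for which the current system is feasible. It is a union of halfspaces containing the origin, so $tG\subseteq G$ for $t=1/(1+\zeta)$. Feasibility is lost exactly when $y\in G\setminus tG$. By Lemma~\ref{lem:dens} and a change of variables,
\[
\nu_i(tG)\ge t^d(\tau^24^{-d})^{1-t}\nu_i(G)\ge(1-O(d\zeta))\,\nu_i(G).
\]
Hence $\mu_i(G\setminus tG)=O(d\zeta)$. There are at most $kn$ steps over all pairs, so the total failure probability is $O(knd\zeta)=O(kd\delta^2/n)\le\delta/12$.

\paragraph{(G6).}
This is a sample compression argument~\cite{LW}. Condition on the first $m'$ labeled points. If there is no abort, the final state is determined by the sequence of labeled points selected in the while loop, which has length at most $Q$ by Lemma~\ref{lem:cost}. There are at most $(n+1)^Q$ possible sequences of indices.

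Fix one sequence. The state it produces is independent of the other points $x_t$ with $t>m'$, of which there are at least $n/2$. The probability that its disputed set has measure above $\varepsilon$ and misses all these points is at most $e^{-\varepsilon n/2}$. The disputed set of the final state does miss them. A union bound with $\varepsilon=\frac2n\big(Q\ln(n+1)+\ln\frac{12}\delta\big)$ proves (G6). \qed

\section{Proofs of the lower bounds}\label{app:lb}
\subsection{Proof of Theorem~\ref{thm:lbq}}
All numerical estimates below hold for $n\ge d^{\,b}$ with $b$ large enough. Let $\lambda$ be the uniform distribution on $W=[0,1]^k\times[-1,1]^{d-k}$, whose points we write as $(r,z)$.

A \emph{tilt} $\xi$ assigns to each pair $i<j$ a vector $\xi_{ij}\in n^{-0.7}\{1,\dots,\lfloor n^{0.1}\rfloor\}^{d-k}$. We set $\xi_{ji}=-\xi_{ij}$. The number $N$ of tilts satisfies $\ln N=\Theta(k^2d\ln n)$. On $W$ we have $|\ip{\xi_{ij},z}|\le\rho$, where $\rho=dn^{-0.6}$. The sets
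\[
P_i(\xi)=\{(r,z)\in W:r_i-r_j>\ip{\xi_{ij},z}\text{ for all }j\ne i\}
\]
are convex and pairwise disjoint. In the instance $\xi$, points are uniform on $\bigcup_iP_i(\xi)$ and are labeled by the set that contains them. Each $P_i(\xi)$ contains the \emph{core} $\{r_i-r_j>\rho\text{ for all }j\ne i\}$. By symmetry, a core has measure at least $(1-k^2\rho)/k\ge1/(2k)$. Thus $\pi_i\ge1/(2k)$.

\emph{The unlabeled points hide the tilt.}
Let $W_0$ be the set where three coordinates of $r$ lie in an interval of length $2\rho$. Add to it the finitely many hyperplanes $r_i-r_j=\ip{\xi_{ij},z}$, over all tilts and pairs. Then $\lambda(W_0)\le2k^3\rho^2$. Outside $W_0$, either the largest coordinate of $r$ exceeds all others by more than $\rho$, or the two largest exceed all others by more than $\rho$. In both cases the point belongs to some $P_i(\xi)$, for every $\xi$. So under any tilt, the law of $X$ is within total variation distance $2nk^3\rho^2\le0.01$ of $\lambda^n$.

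\emph{Different tilts give distant clusterings.}
Suppose $\xi_{ij}\ne\xi'_{ij}$. Consider the points with $r_j\in[1-\frac1{2k},1-\frac1{4k}]$, with $r_l\le1-\frac1k$ for all $l\ne i,j$, and with $r_i-r_j$ strictly between $\ip{\xi_{ij},z}$ and $\ip{\xi'_{ij},z}$. Since $\rho\le1/(8k)$, the last condition keeps $r_i$ in $[0,1]$. These points have label $i$ under one tilt and label $j$ under the other. Their measure is
\[
\frac1{4k}\Big(1-\frac1k\Big)^{k-2}\E_z|\ip{\xi_{ij}-\xi'_{ij},z}|\ge\frac{n^{-0.7}}{8ek}.
\]
Here we applied Jensen's inequality conditionally on one coordinate in which $\xi_{ij}$ and $\xi'_{ij}$ differ.

By Chernoff bounds and a union bound over the $N^2$ pairs of tilts, with probability at least $0.9$ a sample $X\sim\lambda^n$ has three properties. It avoids $W_0$, it has more than $2n^{1/4}$ points in every core, and any two tilts disagree on more than $2n^{1/4}$ of its points. A nontrivial renaming of the clusters mislabels a whole core. So for such an $X$, each output has at most $n^{1/4}$ errors for at most one tilt.

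Once $X$ and the random bits are fixed, the algorithm has at most $2^q$ possible outputs. Its success probability under a uniformly random tilt is therefore at most $0.01+0.1+2^q/N$. Hence $2^q\ge N/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lbe}}
Take $c=1/3000$, and let $s_0$ be large. Write points as $(r,z)\in\R\times\R^{d-1}$. Put $r_0=\ln(n/s)$, so that $0\le r_0\le\ln n-1$. Under $\mu_2$, the coordinate $r$ has density proportional to $e^{-r}$ on $[0,r_0+1]$, and $z$ is an independent standard Gaussian. Let $\mu_1$ be $\mu_2$ conditioned on the slab $\{r_0\le r\le r_0+1\}$. Both distributions are log-concave. Give each of them weight $1/2$.

\emph{The margin.}
Let $\Delta=1+4\gamma\ln n$. Call a point of $C_2$ \emph{near} if $r\ge r_0-\Delta$. The expected number of near points is at most $se^\Delta=ecd/\ln n$. Since $cd/\ln n\ge s_0$, with probability at least $0.95$ there are at most $6cd/\ln n$ near points and all points have $0.9d\le|z|^2\le1.1d$.

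Let $v$ be the sum of the $z$-parts of the near points. Fix a point $(r,z)$ of $X$. Condition on $z$, and on all labels and first coordinates, and suppose they satisfy the bounds above. The inner product of $z$ with the sum over the \emph{other} near points is a centered Gaussian of variance at most $7cd^2/\ln n$. It exceeds $0.1d$ in absolute value with probability at most $2n^{-2}$. So with probability at least $0.9$, we have $\ip{v,z}\in[0.8d,1.2d]$ for all near points and $|\ip{v,z}|\le0.1d$ for all other points.

On this event, consider the affine function
\[
f(r,z)=\ip{v,z}-\frac d{2\Delta}(r-r_0).
\]
It is at most $0.1d$ on $C_1$, at least $0.3d$ on the near points, and at least $0.4d$ on the rest of $C_2$. Its values on $X$ lie in an interval of length $\ell=1.3d+d\ln n/(2\Delta)$. Since $\gamma\ell\le0.065d+0.125d<0.2d$, the clustering has margin $\gamma$.

\emph{The errors.}
Let $p_0\in[(1-1/e)s/n,1]$ be the $\mu_2$-measure of the slab. Given $X$, the labels of the points in the slab are independent, and each equals $2$ with probability $p=p_0/(1+p_0)\in[s/(4n),1/2]$. With probability at least $0.95$, the slab contains at least $2n/5$ points.

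Reveal to the algorithm the labels of the at most $n/5$ points involved in its queries. At least $n/5$ points of the slab remain, and their labels keep the same conditional law. Under either naming of the two output clusters, each of these points is misclassified independently with probability at least $p$. By a Chernoff bound, there are at least $s/40$ errors under both namings, except with probability $2e^{-s/160}\le0.05$. \qed

\end{document}
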